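\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}

\newtheorem{de}{Definition}[section]
\newtheorem{lem}[de]{Lemma}
\newtheorem{theo}[de]{Theorem}
\newtheorem{prop}[de]{Proposition}
\newtheorem{cor}[de]{Corollary}
\newtheorem{claim}[de]{Claim}
\newtheorem{question}[de]{Question}

\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\DeclareMathOperator{\expect}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\title{When is an almost-perfect secret sharing scheme\\ close to a perfect one?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a secret sharing scheme leaks very little and almost always allows
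reconstruction. Can it be made perfect by altering the shares with small
probability? We fix an access structure on $n$ participants, take a uniform
$N$-bit secret, and allow the altered shares to take new values. If the leak
and the missing information are $o(2^{-(n-1)N})$ bits, the answer is yes,
however long the shares are. The exponent is nearly optimal. For some access
structure there are schemes with exact reconstruction, shares of $O(N)$ bits
and a leak of $O(2^{-(n-4\sqrt n)N})$ bits that stay at statistical distance at
least $1/(6n)$ from every perfect scheme. Three participants already suffice
for an exponentially small leak to be beyond repair.
\end{abstract}

\section{Perfect schemes: a reminder}

Two people share a secret bit $k$ in the usual way: one gets a random bit $r$
and the other gets $r\oplus k$. Suppose that the dealer's coin is slightly
biased, so that $r=0$ with probability $\frac12+\beta$. Then the second share
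says something about $k$. This flaw is easy to mend. If the dealer changes $r$
from $0$ to $1$ on an event of probability $\beta$, the leak disappears. So the
flawed scheme agrees with a flawless one, except with probability $\beta$. We
want to know whether every small flaw is of this kind.

In general there is a finite set $\Ks$ of \emph{secrets}, a set $\Ps$ of $n$
\emph{participants}, and an \emph{access structure} $\Gamma\subseteq2^{\Ps}$.
The family $\Gamma$ is upward-closed, contains $\Ps$ and does not contain
$\emptyset$. Its members are the \emph{authorized} groups, and the other groups
are \emph{forbidden}. A \emph{scheme} is a joint distribution of a secret
$\varkappa\in\Ks$ and of \emph{shares} $\sigma_p\in\Ss_p$, where each $\Ss_p$
is a finite set. For a group $X$ we write $\sigma_X$ for its tuple of shares
and $\Ss_X$ for $\prod_{p\in X}\Ss_p$. The scheme is \emph{perfect} if
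\begin{itemize}
\item $H(\varkappa|\sigma_A)=0$ for each authorized $A$, and
\item $I(\varkappa:\sigma_B)=0$ for each forbidden $B$.
\end{itemize}
Perfect schemes exist for all $\Gamma$ and $\Ks$ (see \cite{BL,ISN}).
Throughout the paper \emph{the secret is uniformly distributed},
$q=\#\Ks\ge2$, and information is measured in bits.

\section{Distance to perfect secret sharing}

Kaced \cite{Kaced} studied \emph{almost-perfect} schemes, in which the two
quantities above are only required to be small. He showed how to remove the
missing information at the price of a larger leak, and how to shorten the
secret while keeping the leak small. He also asked whether such schemes can
have better information rates than perfect ones (see also \cite{Csirmaz}).

Later work has concentrated on rates. Jafari and Khazaei \cite{JK} showed that
several relaxed notions of security give the same optimal rate. Kapre
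\cite{Kapre} obtained perfect schemes from almost-entropic matroids, and
reports that Peng \cite{Peng} has since proved an approximation theorem for all
access structures (we know the latter paper only through this report). To
compare rates one may take many copies of a scheme, change the set of secrets
and re-encode all the shares. Such a comparison does not tell us whether the
scheme we started with resembles a perfect one.

\begin{question}\label{q}
How small must the leak and the missing information of a scheme be to guarantee
that its distribution is close to that of a perfect scheme?
\end{question}

We have not found this question in the literature. The closest results that we
know concern marginals alone. Alon, Goldreich and Mansour \cite{AGM} determined
how far an almost $k$-wise independent distribution on bit strings can be from
a $k$-wise independent one. Approximate and exact indistinguishability of two
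distributions on bit strings are studied in \cite{BIVW,BW}.
Question~\ref{q} differs in three ways. The share alphabets are unbounded,
there are $q$ distributions to reconcile, and reconstruction must become exact
at the same time as privacy. As we shall see, a scheme may be very close to
satisfying either requirement exactly and yet far from satisfying both.

\subsection{Definitions}

We write $\|\mu-\nu\|=\frac12\sum_x|\mu(x)-\nu(x)|$ for the statistical
distance.

\begin{de}
The \emph{missing information} of a scheme $\mu$ is
$\max_{A\in\Gamma}H(\varkappa|\sigma_A)$ and its \emph{leak} is
$\max_{B\notin\Gamma}I(\varkappa:\sigma_B)$. Its \emph{defect} $h(\mu)$ is the
larger of the two. Its \emph{statistical defect} $\delta(\mu)$ is the least
$\delta$ such that
\begin{itemize}
\item each authorized $A$ has a decoder $D_A$ with
$\Pr[D_A(\sigma_A)\ne\varkappa]\le\delta$;
\item for each forbidden $B$, the distribution of $(\varkappa,\sigma_B)$ is
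within distance $\delta$ of the product of the distributions of $\varkappa$ and
$\sigma_B$.
\end{itemize}
\end{de}

Thus an $(\varepsilon_1,\varepsilon_2)$-nonperfect scheme for $N$-bit secrets,
in the sense of \cite{Kaced}, has defect at most
$\max(\varepsilon_1,\varepsilon_2)N$.

\begin{de}
For a scheme $\mu$, let $\dist(\mu)$ be the infimum of $\|\mu-\nu\|$ over all
perfect schemes $\nu$ with the same access structure and the same set of
secrets. The share alphabets of $\nu$ are arbitrary finite sets, and may
contain values that $\mu$ never uses.
\end{de}

By the coupling characterization of the statistical distance, $\dist(\mu)$
measures how often a dealer has to depart from $\mu$ in order to be perfect.

\subsection{The threshold}

Let $d=d(\Gamma)\le n-1$ be the size of a largest forbidden group. Our first
theorem gives a bound in which the size of the shares does not appear.

\begin{theo}\label{th-upper}
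For every $n$ there is a constant $C_n$ such that every scheme $\mu$ on $n$
participants, with a secret uniform on $q$ values, satisfies
$$
\dist(\mu)\le C_n\,q^d\,\delta(\mu)
\qquad\text{and}\qquad
\dist(\mu)\le C_n\sqrt{q^d\,h(\mu)}.
$$
\end{theo}

So for a fixed access structure and a fixed set of secrets, a small defect does
imply closeness to a perfect scheme. For instance, the one-bit schemes produced
by the scaling-down theorem of \cite{Kaced} have defect at most
$8\varepsilon^{2/3}$, so they are within $O_n(\varepsilon^{1/3})$ of perfect
schemes.

For long secrets the factor $q^d$ is very large. The second theorem shows that
almost all of it is needed.

\begin{theo}\label{th-lower}
Let either $(n,d,e)=(3,2,1)$, or
$$
n=(c+1)(m+1)+3,\qquad d=(c+1)m+3,\qquad e=cm+1
$$
for integers $c\ge0$ and $m\ge1$. There is an access structure $\Gamma$ on $n$
participants, with $d(\Gamma)=d$, that has the following two schemes for
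uniform $N$-bit secrets, for every $N\ge4$:
\begin{enumerate}[\upshape(a)]
\item a scheme with no leak, in which each authorized group fails to recover
the secret with probability at most $2^{-eN}$;
\item a scheme with no missing information and a leak of at most
$2\cdot2^{-eN}$ bits.
\end{enumerate}
The two schemes have shares of at most $2n^2N$ bits and are within distance
$2^{-eN}$ of each other. Both are at distance at least $1/(6n)$ from every
perfect scheme for $\Gamma$ with the same secrets.
\end{theo}

For fixed $n$ these schemes have information rate bounded away from zero and an
exponentially small defect.

To put the two theorems together, define the \emph{repair exponent}
$\chi(\Gamma)$ as the infimum of the reals $t\ge0$ with the following property:
whenever $\mu_N$ are schemes for $\Gamma$ with uniform $N$-bit secrets and
$h(\mu_N)=O(2^{-tN})$, we have $\dist(\mu_N)\to0$.

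\begin{cor}\label{cor}
Every access structure satisfies $\chi(\Gamma)\le d(\Gamma)$. Moreover,
\begin{itemize}
\item for every $d\ge4$ some $\Gamma$ with $d(\Gamma)=d$ has
$\chi(\Gamma)\ge d-3$;
\item for every $n\ge3$, the largest repair exponent on $n$ participants lies
between $\max(1,n-4\sqrt n)$ and $n-1$.
\end{itemize}
\end{cor}

\begin{proof}
Theorem~\ref{th-upper} gives $\chi\le d$, and the structures of
Theorem~\ref{th-lower} have $\chi\ge e$. For the first item take $m=1$ and
$c=d-4$.

For the second item, we may add participants who hold a constant share and
never affect whether a group is authorized. This does not decrease $\dist$,
because deleting their shares keeps a perfect scheme perfect and does not
increase distances. The structure on three participants now gives the lower
bound $1$. The bound $n-4\sqrt n$ matters only for $n\ge17$. In that case take
$c=m=\lfloor\sqrt{n-3}\rfloor-1$. This uses at most $n$ participants and gives
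$e\ge(\sqrt{n-3}-2)^2+1\ge n-4\sqrt n$.
\end{proof}

\section{Repairing a nonperfect scheme}

In this section the constants in $O(\cdot)$ depend on $n$ only. We write
$\mu_k$ for the distribution of $\sigma=\sigma_\Ps$ given $\varkappa=k$, and
$\mu_{k,B}$ for its marginal on $B$. The average over $k\in\Ks$ is denoted by
$\expect_k$, and $\bar\mu_B=\expect_k\mu_{k,B}$. Finally $t_+=\max(t,0)$.

Both bounds of Theorem~\ref{th-upper} come from one statement, which separates
a small relative error in the probabilities from the rest of the leak. Only the
rest is multiplied by $q^d$.

\begin{prop}\label{prop-repair}
Let $0\le\theta\le\frac14$ and $\delta\ge0$. Suppose that each authorized $A$
has a decoder $D_A$ with error probability at most $\delta$, and that each
forbidden $B$ satisfies
\begin{equation}\label{eq-hyp}
\expect_k\sum_{b\in\Ss_B}
\bigl(|\mu_{k,B}(b)-\bar\mu_B(b)|-\theta\bar\mu_B(b)\bigr)_+\le\delta .
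\end{equation}
Then $\dist(\mu)=O(\theta+q^d\delta)$.
\end{prop}

\emph{Sketch of the proof:} If a view of a forbidden group $V$ is too rare
under some secret, we add deals in which $V$ has this view. In these deals the
other participants get shares of a new kind, which carry enough data for
reconstruction. The added deals create new leaks, but we can order the views so
that each correction disturbs only those that come later. The cost grows by a
factor $q$ only when the number of ordinary shares in the view drops, and this
happens at most $d$ times.

\medskip

The new shares are built from one additive sharing for each group, as in
\cite{BL,ISN}. Mixtures of ordinary and tagged shares with exactly prescribed
marginals also appear, for a different purpose, in the work of Aggarwal
\cite{Aggarwal}.

\subsection{Dealing according to a plan}

Fix the decoders $D_A$. A tuple $\sigma\in\Ss_\Ps$ is \emph{correct for $k$} if
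$D_A(\sigma_A)=k$ for all authorized $A$.

Each participant $p$ has a \emph{personal slot}, which can hold an element of
$\Ss_p$. In addition, each non-empty group $R$ (singletons included) has a
\emph{joint slot}, which can hold an element of the disjoint union
$\Ss_R\sqcup\Ks$. A \emph{plan} fills the personal slots of some group $V$ and
the joint slots of some family $\Rs$ of subsets of $\Ps\setminus V$. It leaves
all other slots empty. The \emph{type} of the plan is $(V,\Rs)$ and its
\emph{span} is $V\cup\bigcup_{R\in\Rs}R$. A \emph{pattern} is a plan whose span
is forbidden. We write $\psi\subseteq\phi$ if $\psi$ is obtained from $\phi$ by
emptying some slots.

The dealer \emph{executes} a plan of type $(V,\Rs)$ as follows.
\begin{itemize}
\item Each $p\in V$ receives the content of its personal slot and nothing else.
\item For every non-empty $R\subseteq\Ps$, the state of the joint slot $R$ (its
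content, or the word ``empty'') is encoded in a fixed cyclic group. It is then
split uniformly at random into a sum of $\#R$ terms, one for each member of
$R$. These splittings are independent.
\item Each $p\notin V$ receives the list of its terms, for all $R\ni p$. These
lists are regarded as new values, outside $\Ss_p$.
\end{itemize}

A plan of type $(V,\Rs)$ is \emph{valid for $k$} in each of two cases:
\begin{enumerate}[(i)]
\item $V=\Ps$, and the personal slots hold a tuple that is correct for $k$;
\item $V$ is forbidden, and each joint slot $R\subseteq\Ps\setminus V$ with
$R\cup V\in\Gamma$ holds either $k$, or $\sigma_R$ for some tuple $\sigma$ that
is correct for $k$ and agrees with the personal slots on $V$.
\end{enumerate}

\begin{lem}\label{lem-plan}
For each $k\in\Ks$ let $w_k$ be a non-zero, non-negative measure on the plans
valid for $k$. Suppose that for every pattern $\psi$ the number
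$$
c_k(\psi)=w_k\{\phi:\phi\supseteq\psi\}
$$
does not depend on $k$. Then all $w_k$ have the same total mass $M$, and
executing a plan drawn from $w_k/M$ is a perfect way to share $k$.
\end{lem}

\begin{proof}
The empty pattern shows that the masses are equal.

Let $A$ be authorized. Its members can see which of them hold new values, so
they know $R=A\setminus V$. If $R$ is empty, then $V$ is authorized, we are in
case (i), and they apply $D_A$. Otherwise we are in case (ii), and
$R\cup V\supseteq A$ is authorized. The members of $R$ add up their terms for
the slot $R$ and find either $k$ or $\sigma_R$. In the latter event the group
$A$ knows $\sigma_A$ and applies $D_A$.

Let $B$ be forbidden, and let $\phi|_B$ be the plan $\phi$ restricted to the
slots of members and subsets of $B$. For every plan $\psi$ with span inside $B$
we have $w_k\{\phi:\phi|_B\supseteq\psi\}=c_k(\psi)$. By downward induction on
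the number of filled slots, these numbers determine
$w_k\{\phi:\phi|_B=\psi\}$. So the distribution of $\phi|_B$ does not depend on
$k$. It remains to note that the shares of $B$ can be sampled from $\phi|_B$
alone. Indeed, $\phi|_B$ gives $B\cap V$, the shares of its members, and the
state of each joint slot $R\subseteq B\setminus V$. For any other $R$ the group
$B$ lacks at least one term, so the terms that it holds are uniform and
independent.
\end{proof}

\subsection{Equalizing the patterns}

\begin{proof}[Proof (of Proposition~\ref{prop-repair})]
We may assume that $2^n\delta<1$.

\medskip\noindent
[Trimming] Remove from $\mu_k$ the tuples that are not correct for $k$. Then go
through the forbidden groups $B$. Whenever the remaining mass of the event
$\sigma_B=b$ exceeds $(1+\theta)\bar\mu_B(b)$, scale the measure on this event
down to that mass. On average over $k$, each authorized group and each
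forbidden group costs at most $\delta$. We obtain measures $\mu'_k\le\mu_k$,
supported on tuples correct for $k$, whose average total mass is at least
$1-2^n\delta$.

For forbidden $B$ put $f_{k,B}=((1-\theta)\bar\mu_B-\mu'_{k,B})_+$. By
(\ref{eq-hyp}) and the bound on the removed mass,
\begin{equation}\label{eq-trim}
(1-\theta)\bar\mu_B-f_{k,B}\le\mu'_{k,B}\le(1+\theta)\bar\mu_B,
\qquad
\expect_k\sum_bf_{k,B}(b)\le(2^n+1)\delta .
\end{equation}
For $b\in\Ss_B$, call the pair $(k,b)$ \emph{good} if
$\mu'_{k,B}(b)>\bar\mu_B(b)/2$. As $\theta\le\frac14$,
\begin{equation}\label{eq-bad}
\bar\mu_B(b)\le4f_{k,B}(b)\quad\text{whenever $(k,b)$ is not good.}
\end{equation}

\medskip\noindent
[The construction] Let $\tau=(V,\Rs)$ be a type with forbidden span $B$. For
$b\in\Ss_B$, let $\psi_\tau(b)$ be the pattern of type $\tau$ whose slots hold
the corresponding restrictions of $b$. The map $\psi_\tau$ is injective. Let
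$\pi_\tau$ be the image of $\bar\mu_B$ under this map.

We start with $w_k=\mu'_k$, regarded as a measure on plans with $V=\Ps$. There
is one stage for each type with forbidden span. The stages are ordered by
decreasing $\#V$, and for equal $\#V$ by decreasing $\#\Rs$. At the stage of
$\tau=(V,\Rs)$, with span $B$, we compute from the current measures
$$
t_k(\psi)=\max_{k'}c_{k'}(\psi)-c_k(\psi)
$$
for all $k$ and all patterns $\psi$ of type $\tau$. We then add to $w_k$ the
distribution of a random \emph{completion} of $\psi$, with weight $t_k(\psi)$.
A completion is obtained from $\psi$ by filling exactly those joint slots
$R\subseteq\Ps\setminus V$ for which $R\cup V$ is authorized. (All of them are
empty in $\psi$.) They are filled as follows:
\begin{itemize}
\item if $\psi=\psi_\tau(b)$ and $(k,b)$ is good, draw one tuple $\sigma$ from
$\mu'_k$ conditioned on $\sigma_B=b$, and put $\sigma_R$ in each such slot $R$;
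\item otherwise put $k$ in each such slot.
\end{itemize}
Either way the completion is valid for $k$.

Consider a pattern of type $(V',\Rs')$ contained in a completion of $\psi$.
Clearly $V'\subseteq V$. If $V'=V$, then $R\cup V$ is forbidden for each
$R\in\Rs'$, so the pattern is contained in $\psi$. Hence this pattern is either
$\psi$ itself or belongs to a later stage. It follows that the stage of $\tau$
makes $c_k(\psi)$ independent of $k$ for all $\psi$ of type $\tau$, and that
later stages do not change these numbers. After the last stage
Lemma~\ref{lem-plan} applies. (The common mass is positive because
$2^n\delta<1$.) We obtain a perfect scheme $\nu$.

\medskip\noindent
[The cost] It remains to bound the added mass.

\begin{claim}\label{claim-cost}
At the stage of $\tau=(V,\Rs)$ we have
$t_k(\psi)\le C_\tau\theta\,\pi_\tau(\psi)+r_k(\psi)$, where $C_\tau=O(1)$,
$r_k\ge0$ and
$$
\expect_k\sum_\psi r_k(\psi)=O(q^{d-\#V}\delta).
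$$
If $\#V<d$, then $r_k$ can be chosen independent of $k$.
\end{claim}

\begin{proof}
We use induction on the stages. There are at most $2^{n+2^n}$ of them, so the
constants depend on $n$ only.

Suppose that $\#V=d$. Then $\Rs$ is empty, and no earlier stage has affected
the patterns of type $\tau$. So $c_k(\psi_\tau(b))=\mu'_{k,V}(b)$, and
(\ref{eq-trim}) gives $t_k(\psi_\tau(b))\le2\theta\bar\mu_V(b)+f_{k,V}(b)$, as
required.

Suppose now that $\#V<d$, and let $B$ be the span of $\tau$. The number
$t_k(\psi)$ is at most the \emph{oscillation}
$\max_kc_k(\psi)-\min_kc_k(\psi)$. We split $c_k(\psi)$ into the contributions
of the initial measure and of the earlier stages. Since oscillation is
subadditive, it suffices to bound the oscillation of each contribution by
$O(\theta)\pi_\tau(\psi)+r(\psi)$, with $\sum_\psi r(\psi)=O(q^{d-\#V}\delta)$.
All contributions are non-negative, so it also suffices to bound their maximum
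over $k$ in this way. Only three kinds of contribution can be non-zero.

\begin{enumerate}[1.]
\item \emph{The initial measure.} It contributes only if $\Rs$ is empty. By
(\ref{eq-trim}), its oscillation at $\psi_\tau(b)$ is at most
$2\theta\bar\mu_V(b)+\sum_kf_{k,V}(b)$. The second term sums over $b$ to
$O(q\delta)$, and $d-\#V\ge1$.

\item \emph{A stage $\tau'=(V,\Rs')$ with $\Rs'\supsetneq\Rs$.} It contributes
the sum of $t_k(\psi')$ over the patterns $\psi'\supseteq\psi$ of type $\tau'$.
Each pattern of type $\tau'$ contains exactly one of type $\tau$, and this
restriction map sends $\pi_{\tau'}$ to $\pi_\tau$. The induction hypothesis for
$\tau'$ has a remainder independent of $k$, so summing it gives the bound.

\item \emph{A stage $\tau'=(V',\Rs')$ with $V'\supsetneq V$.} Write its weights
as $t_k=t^1_k+t^2_k$, where
$$
t^1_k(\psi')=\min\bigl(t_k(\psi'),\,C_{\tau'}\theta\pi_{\tau'}(\psi')\bigr)
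$$
if $\psi'=\psi_{\tau'}(b')$ with $(k,b')$ good, and $t^1_k(\psi')=0$ otherwise.

In the completions that carry the weights $t^1_k$, all filled slots hold
restrictions of one tuple $\sigma$. By the definition of a good pair, a given
$\sigma$ is drawn with total weight at most $2C_{\tau'}\theta\mu'_k(\sigma)$.
The only pattern of type $\tau$ that such a completion can contain is
$\psi_\tau(\sigma_B)$. Since $\mu'_{k,B}\le2\bar\mu_B$, this part contributes
at most $4C_{\tau'}\theta\pi_\tau(\psi)$, for every $k$.

For the other part, the induction hypothesis, (\ref{eq-bad}) and
(\ref{eq-trim}) give
$\expect_k\sum_{\psi'}t^2_k(\psi')=O(q^{d-\#V'}\delta)$. Let $r(\psi)$ be the
sum over all $k$ of its contributions to $c_k(\psi)$. This is an upper bound
for their maximum. A plan contains at most one pattern of type $\tau$, so
$$
\sum_\psi r(\psi)\le q\,\expect_k\sum_{\psi'}t^2_k(\psi')
=O(q^{d-\#V'+1}\delta)=O(q^{d-\#V}\delta).
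$$
\end{enumerate}
This proves the claim.
\end{proof}

Each $\pi_\tau$ is a probability distribution. So by Claim~\ref{claim-cost} the
mass added in all stages, averaged over $k$, is some $a=O(\theta+q^d\delta)$,
and the final mass is $M\le1+a$. Executing a plan with $V=\Ps$ hands out its
tuple unchanged. Therefore, given $\varkappa=k$, both $\mu$ and $\nu$ dominate
$\mu'_k/(1+a)$, and
$$
\|\mu-\nu\|\le1-\frac{1-2^n\delta}{1+a}\le2^n\delta+a=O(\theta+q^d\delta).
$$
This proves the proposition.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{th-upper})]
The first bound is Proposition~\ref{prop-repair} with $\theta=0$ and
$\delta=2\delta(\mu)$.

For the second, put $h=h(\mu)$ and $\theta=\sqrt{q^dh}$. We may assume that
$0<\theta\le\frac14$. Since $1-t\le-\log_2t$ on $(0,1]$, the decoder that
outputs a most likely secret errs with probability at most
$H(\varkappa|\sigma_A)\le h$.

Now let $B$ be forbidden. Let $J$ be the distribution of
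$(\varkappa,\sigma_B)$, let $J_0$ be the product of its two marginals, and put
$v=|\sqrt J-\sqrt{J_0}|$. The relative entropy dominates the squared Hellinger
distance, so $\sum v^2\le I(\varkappa:\sigma_B)\le h$. At each point,
$$
|J-J_0|\le v^2+2v\sqrt{J_0}\le\theta J_0+2v^2/\theta .
$$
Hence the hypotheses of Proposition~\ref{prop-repair} hold with
$\delta=2h/\theta$. As $q^d\delta=2\theta$, we get $\dist(\mu)=O(\theta)$.
\end{proof}

Notice that a new share consists of $2^{n-1}$ elements of groups of order at
most $\#\Ss_\Ps+q+1$. For fixed $n$, its length is therefore linear in the
total length of the secret and the old shares.

\section{Schemes that cannot be repaired}

We now prove Theorem~\ref{th-lower}. In this section $q=2^N$ and $\Ks=\F_q$.

\medskip

\emph{Sketch of the proof:} Take first three participants $g,y,z$, where a
group is authorized when it contains $y$ and $z$. Participant $g$ holds a
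random value $\xi_*$, and reconstruction fails exactly when the secret equals
$\xi_*$. Moreover $g$ knows a list of $q$ possible shares for $y$, and another
one for $z$. In a nearby perfect scheme the shares of $y$ and $z$ usually lie
in these lists. The groups $\{g,y\}$ and $\{g,z\}$ are forbidden, so this
remains true on the rare event $\varkappa=\xi_*$. But two shares from the lists
say almost nothing about $\xi_*$, so the failure cannot be avoided.

With more participants we make the failure depend on $e$ coincidences instead
of one. We then show, one coincidence at a time, that a nearby perfect scheme
must produce them about as often as the original scheme does.

\subsection{The construction}

The participants are $g$, $y$, $z$ and the members of $c+1$ \emph{blocks}
$$
A_i=\{(i,0),(i,1),\ldots,(i,m)\},\qquad 0\le i\le c .
$$
Put $Q=\{(i,j):0\le i\le c,\ 1\le j\le m\}$ and $A_*=Q\cup\{y,z\}$. In the case
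$n=3$ there are no blocks, $Q$ is empty and $e=1$. Everything below applies to
this case too.

Consider the following linear system, in the unknowns $\varkappa$ and
$(u_p)_{p\in\Ps}$:
\begin{equation}\label{eq-lin}
\varkappa=\sum_{p\in A_i}u_p\quad\text{for each block $A_i$},
\qquad\qquad
\varkappa=u_g+\sum_{p\in A_*}u_p .
\end{equation}
The values of $\varkappa$ and $u_{A_*}$ can be chosen freely, and they
determine the others. Call a group $X$ \emph{blind} if some solution over
$\F_2$ has $\varkappa=1$ and $u_X=0$. For a uniformly random solution over
$\F_q$, the tuple $u_X$ is independent of $\varkappa$ if $X$ is blind, and
determines $\varkappa$ otherwise.

We define $\Gamma$ by declaring a group forbidden when it is blind and does not
contain $A_*$. This does not depend on $N$. The blocks and $A_*$ are
authorized. We shall use two families of forbidden groups.
\begin{enumerate}
\item[(F1)] A group that contains no block, and omits $y$ or $z$, is forbidden.
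To see this, set $u_p=1$ for one omitted member of each block, and use the
omitted one of $u_y,u_z$ to satisfy the last equation.
\item[(F2)] For $p\in A_*$, the group $(A_*\cup\{g\})\setminus\{p\}$ is
forbidden. Here we set $u_p=1$, and $u_{(i,0)}=1$ for each block $A_i$ that
does not contain $p$.
\end{enumerate}
In both cases $\varkappa=1$ and the remaining unknowns are $0$. A forbidden
group omits a member of each block. The solution in (F2) for $p=(0,1)$ shows
that one member of each block can be enough. So $d(\Gamma)=n-c-1=(c+1)m+3$.
When there are no blocks, $d(\Gamma)=2$.

To deal, first draw a uniform solution $(\varkappa,u)$ of (\ref{eq-lin}) over
$\F_q$. Independently, draw a tuple $\xi$ of $e$ uniform elements of $\F_q$,
called $\xi_{ij}$ (for $1\le i\le c$, $1\le j\le m$) and $\xi_*$. A vector $v$
\emph{passes test $(i,j)$} if
$$
v_{(i,j)}=v_{(0,j)}+\xi_{ij}.
$$
We number these $e-1$ tests in lexicographic order. Identify $\F_q^e$ with the
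field $\LL=\F_{q^e}$ by a fixed $\F_q$-linear bijection. For
$v\in\F_q^{A_*}$ put
$$
\Delta(v)=\Bigl(\bigl(v_{(i,j)}-v_{(0,j)}-\xi_{ij}\bigr)_{i,j},\ \
u_g+\sum_{p\in A_*}v_p-\xi_*\Bigr)\in\LL .
$$
Then $\Delta(v)=\Delta(0)+\sum_pv_pa_p$ for some constants $a_p\in\LL$.

The group $A_*$ knows $u_{A_*}$ and lacks only $u_g$. We disclose $u_g$ to it
on condition that $\Delta(u_{A_*})\ne0$, using the masking technique of private
simultaneous messages and conditional disclosure \cite{FKN,GIKM}. Draw a
uniform non-zero $\gamma\in\LL$ and put $\zeta=(\gamma,u_g\gamma)\in\LL^2$.
Draw masks $\alpha_p\in\LL^2$ for $p\in A_*$, uniformly subject to
$\sum_p\alpha_p=\Delta(0)\zeta$. Let $x=(u_g,\xi,\gamma,\alpha)$, and for
$t\in\F_q$ define
$$
s^x_p(t)=
\begin{cases}
(t,\ \alpha_p+ta_p\zeta)&\text{if }p\in A_*,\\
t&\text{if }p=(i,0).
\end{cases}
$$
The scheme $\mu$ gives $\sigma_g=x$ to $g$, and $\sigma_p=s^x_p(u_p)$ to each
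other participant. The longest share is $x$, which has at most
$(1+2en)N\le2n^2N$ bits. For a vector $v$ we write $s^x_X(v)$ for the tuple
$(s^x_p(v_p))_{p\in X}$.

\begin{lem}\label{lem-mask}
Fix a vector $v$, and condition on any value of $(\varkappa,u,\xi)$.
\begin{enumerate}[\upshape(a)]
\item For $X\subsetneq A_*$, the second components of $s^x_X(v)$ are uniform
and independent.
\item If $\Delta(v)\ne0$, then $s^x_{A_*}(v)$ determines $u_g$, and its
distribution depends only on $v$ and $u_g$.
\item If $\Delta(v)=0$, the distribution of $s^x_{A_*}(v)$ depends only on $v$.
\end{enumerate}
\end{lem}

\begin{proof}
Given $\gamma$, the second components of $s^x_{A_*}(v)$ are uniform subject to
having the sum $\Delta(v)\zeta$. This gives (a) and (c). If $\Delta(v)\ne0$,
the sum is $(\gamma',u_g\gamma')$, where $\gamma'=\Delta(v)\gamma$ is a uniform
non-zero element of $\LL$. This gives (b).
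\end{proof}

\begin{lem}\label{lem-scheme}
The scheme $\mu$ has no leak. All authorized groups recover the secret unless
$\Delta(u_{A_*})=0$. This event has probability $q^{-e}$ and is independent of
$(\varkappa,u)$.
\end{lem}

\begin{proof}
Let $B$ be forbidden, so that $u_B$ is independent of $\varkappa$. If $g\in B$,
then $\sigma_B$ is computed from $u_B$ and from randomness independent of
$(\varkappa,u)$. If $g\notin B$, the same conclusion follows from
Lemma~\ref{lem-mask}(a), because $B$ does not contain $A_*$.

A group that is not blind recovers $\varkappa$ from its values $u_p$. When
$\Delta(u_{A_*})\ne0$, a group containing $A_*$ finds $u_g$ by
Lemma~\ref{lem-mask}(b), and then finds $\varkappa$ from (\ref{eq-lin}).
Finally, for each $(\varkappa,u)$ exactly one value of $\xi$ makes
$\Delta(u_{A_*})$ vanish.
\end{proof}

\subsection{Distance from perfect schemes}

\begin{prop}\label{prop-far}
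The scheme $\mu$ satisfies $\dist(\mu)\ge\dfrac{1-1/q}{3(e+1)}$.
\end{prop}

The proof concerns events whose probability is far smaller than the distance
that we want to bound. Closeness alone says nothing about such events. We
control them with the following pointwise form of the classical fact that a
share is at least as long as the secret \cite{KGH}.

\begin{lem}\label{lem-point}
In a perfect scheme, let $X$ be forbidden and let $X\cup\{p\}$ be authorized.
Given the shares of any subset of $X$, each value of $\sigma_p$ has conditional
probability at most $1/q$.
\end{lem}

\begin{proof}
Given $\sigma_X$, the secret is uniform, and each value of $\sigma_p$ forces
one value of the secret. This proves the statement for $X$. For subsets of $X$
it follows by averaging.
\end{proof}

\begin{proof}[Proof (of Proposition~\ref{prop-far})]
Let $\nu$ be a perfect scheme and put $\eta=\|\mu-\nu\|$. For each authorized
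$A$, let $D_A$ be a decoder that never errs under $\nu$, extended arbitrarily
to all tuples of shares. Then
\begin{equation}\label{eq-dec}
\mu[D_A(\sigma_A)\ne\varkappa]\le\eta .
\end{equation}
We work with the measure
$$
\lambda=\sum_x\min\bigl(\mu[\sigma_g=x],\nu[\sigma_g=x]\bigr)\;
\nu[\,\cdot\mid\sigma_g=x].
$$
It satisfies $\lambda\le\nu$ and has total mass at least $1-\eta$. It is
obtained by reweighting $\nu$ by a function of $\sigma_g$. So under $\lambda$
the secret is still uniform given the shares of any forbidden group that
contains $g$.

Under $\lambda$ the share $x$ of $g$ is always a value that occurs in $\mu$, so
it specifies $\xi$ and the maps $s^x_p$. Call a participant $p\ne g$
\emph{regular} if $\sigma_p=s^x_p(t)$ for some $t$. This $t$ is unique, and we
denote it by $u_p$. Whether $p$ is regular depends only on $\sigma_g$ and
$\sigma_p$. Under $\mu$ all participants other than $g$ are regular, so
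\begin{equation}\label{eq-irr}
\lambda[\text{some participant is irregular}]\le\eta .
\end{equation}

\begin{claim}\label{claim-count}
Let $A$ be one of $A_1,\ldots,A_c,A_*$, let $r\in A$, and put $Y=Q\cup A$. Then
for every $F\subseteq Y\setminus\{r\}$ and all values $b,b'$,
$$
\nu[\sigma_F=b\mid\sigma_g,\sigma_r]\le q^{-\#F},
\qquad
\nu[\sigma_Y=b'\mid\sigma_g]\le q^{-\#Y}.
$$
\end{claim}

\begin{proof}
Reveal the shares of $F$ one at a time, leaving the members of $A$ for last.
For each $p\in F$ we apply Lemma~\ref{lem-point} to a group $X$ that contains
$g$, $r$ and the members of $F$ revealed before $p$.

If $p\in A$, take $X=(Y\cup\{g\})\setminus\{p\}$, which is forbidden by (F1) or
(F2). If $p\notin A$, then $A$ is a block and $p$ lies in another block $A'$.
Take $X=(\{g,r\}\cup(Q\setminus A)\cup A')\setminus\{p\}$. This group contains
no block, because $\#A\ge2$, so it is forbidden by (F1). In both cases
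$X\cup\{p\}$ is authorized. This proves the first bound.

Lemma~\ref{lem-point} for $X=(Y\cup\{g\})\setminus\{r\}$ shows that, given
$\sigma_g$, each value of $\sigma_r$ has probability at most $1/q$. Together
with the first bound for $F=Y\setminus\{r\}$, this gives the second.
\end{proof}

For $0\le\ell\le e-1$, let $E_\ell$ be the event that all members of $Q$ are
regular and $u_Q$ passes the first $\ell$ tests. For each $x$, exactly
$q^{\#Q-\ell}$ vectors in $\F_q^Q$ pass these tests. So
Claim~\ref{claim-count} with $F=Q$, together with (\ref{eq-irr}), gives
\begin{equation}\label{eq-side}
\lambda[E_\ell,\ r\text{ irregular}]\le\eta q^{-\ell}
\qquad\text{for } r\in\{(1,0),\ldots,(c,0),y,z\}.
\end{equation}

The next claim says that a nearby perfect scheme cannot avoid passing the
tests.

\begin{claim}\label{claim-chain}
For $0\le\ell\le e-1$ we have
$\lambda[E_\ell]\ge\bigl(1-(3\ell+2)\eta\bigr)q^{-\ell}$.
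\end{claim}

\begin{proof}
For $\ell=0$ use (\ref{eq-irr}) and the bound on the total mass of $\lambda$.

Let $\ell\ge1$, and let $(i,j)$ be test number $\ell$, so that
$\ell=(i-1)m+j$. Put $r=(i,j)$, $Y=Q\cup A_i$ and $W=Y\setminus\{r\}$. The
first $\ell-1$ tests do not involve the coordinate $r$. Let $G$ be the event
that all members of $W$ are regular, that $u_W$ passes these tests, and that
\begin{equation}\label{eq-target}
\varkappa=u_{(0,j)}+\xi_{ij}+\sum_{p\in A_i\setminus\{r\}}u_p .
\end{equation}
The group $W\cup\{g\}$ is forbidden by (F1), so condition (\ref{eq-target})
divides the mass by exactly $q$. Using (\ref{eq-side}) for the participant
$(i,0)$, we get
\begin{equation}\label{eq-G}
\lambda[G]\ge\lambda[E_{\ell-1}]/q-\eta q^{-\ell}.
\end{equation}
Suppose that $G$ holds, that $r$ is regular and that
$\varkappa=\sum_{p\in A_i}u_p$. Then (\ref{eq-target}) says that test $(i,j)$
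is passed, so $E_\ell$ holds. We show that each of the two remaining parts of
$G$ has mass at most $\eta q^{-\ell}$.

\smallskip
\emph{The part where $r$ is irregular.} Fix $\sigma_g$ and $\sigma_r$, and
count the vectors $u_W$ compatible with $G$. The coordinates in
$A_i\setminus\{r\}$ determine $\varkappa=D_{A_i}(\sigma_{A_i})$, and hence they
determine $u_{(0,j)}$ by (\ref{eq-target}). They also determine
$u_{(0,1)},\ldots,u_{(0,j-1)}$, through the tests $(i,1),\ldots,(i,j-1)$. In
turn $u_{(0,1)},\ldots,u_{(0,m)}$ determine $u_{(i',j')}$ for $1\le i'<i$ and
$1\le j'\le m$. So $j+(i-1)m=\ell$ coordinates are functions of the others, and
there are at most $q^{\#W-\ell}$ such vectors. By Claim~\ref{claim-count},
$\nu[G\mid\sigma_g,\sigma_r]\le q^{-\ell}$. Now apply (\ref{eq-irr}).

\smallskip
\emph{The part where $r$ is regular and $\varkappa\ne\sum_{p\in A_i}u_p$.} For
$v\in\F_q^Y$, let $P(v)$ be the probability, for $x$ drawn as in $\mu$, that
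$v$ passes the first $\ell-1$ tests and that
$$
D_{A_i}(s^x_{A_i}(v))=v_{(0,j)}+\xi_{ij}+\sum_{p\in A_i\setminus\{r\}}v_p,
\qquad
D_{A_i}(s^x_{A_i}(v))\ne\sum_{p\in A_i}v_p .
$$
The weight of each $x$ in $\lambda$ is at most its probability in $\mu$. So, by
the second bound of Claim~\ref{claim-count}, the mass of this part is at most
the average of $P(v)$ over $v$.

By Lemma~\ref{lem-mask}(a), the tuple $s^x_{A_i}(v)$ is independent of $\xi$.
Once this tuple is fixed, the tests and the displayed equality prescribe $\ell$
distinct entries of $\xi$. Hence $P(v)$ is $q^{-\ell}$ times the probability
that $D_{A_i}(s^x_{A_i}(v))\ne\sum_{p\in A_i}v_p$. Under $\mu$ the vector
$u_{A_i}$ is uniform and its sum is $\varkappa$. So, by
Lemma~\ref{lem-mask}(a) again, the average of the last probability over $v$ is
$\mu[D_{A_i}(\sigma_{A_i})\ne\varkappa]$. This is at most $\eta$ by
(\ref{eq-dec}).

\smallskip
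Together with (\ref{eq-G}), the two bounds give
$\lambda[E_\ell]\ge\lambda[E_{\ell-1}]/q-3\eta q^{-\ell}$. The claim follows by
induction.
\end{proof}

Let $Z$ be the event that $E_{e-1}$ holds, that $\varkappa=\xi_*$, and that $y$
and $z$ are regular. The groups $Q\cup\{g,y\}$ and $Q\cup\{g,z\}$ are forbidden
by (F1). Therefore the condition $\varkappa=\xi_*$ divides by $q$ the mass of
$E_{e-1}$, and also the masses of the events in (\ref{eq-side}) for $r=y$ and
$r=z$. By Claim~\ref{claim-chain},
\begin{equation}\label{eq-Zlow}
\lambda[Z]\ge\bigl(1-(3e-1)\eta-2\eta\bigr)q^{-e}.
\end{equation}
On the other hand, on $Z$ the decoder of $A_*$ has to guess $\xi_*$ from
regular shares.

\begin{claim}\label{claim-guess}
$\lambda[Z]\le(2\eta+1/q)\,q^{-e}$.
\end{claim}

\begin{proof}
For $v\in\F_q^{A_*}$, let $P(v)$ now be the probability, for $x$ drawn as in
$\mu$, that $v$ passes all tests and $D_{A_*}(s^x_{A_*}(v))=\xi_*$. As before,
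Claim~\ref{claim-count} shows that $\lambda[Z]$ is at most the average of
$P(v)$.

Fix $v$ and put $t=u_g+\sum_pv_p$. Then $t$ is uniform and independent of
$\xi$. Condition on $u_g$ and $\xi$. By Lemma~\ref{lem-mask}, the probability
that $D_{A_*}(s^x_{A_*}(v))=k$ has the form $\omega(k|v,t)$ if $\Delta(v)\ne0$,
and the form $\omega_0(k|v)$ if $\Delta(v)=0$. Put
$\beta(v,t)=1-\omega(t|v,t)$. The vector $v$ passes all tests with probability
$q^{-(e-1)}$, independently of $(t,\xi_*)$. When it does, $\Delta(v)=0$ holds
exactly if $t=\xi_*$. Summing over the values $t$, and over the values $k$ of
$\xi_*$, we obtain
$$
P(v)=q^{-(e-1)}q^{-2}
\Bigl(\sum_t\sum_{k\ne t}\omega(k|v,t)+\sum_k\omega_0(k|v)\Bigr)
=q^{-e}\Bigl(\frac1q\sum_t\beta(v,t)+\frac1q\Bigr).
$$
Let $\bar\beta$ be the average of $\beta(v,t)$ over all $v$ and $t$. Under
$\mu$ the pair $(u_{A_*},\varkappa)$ is uniform. By Lemma~\ref{lem-scheme}, the
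event $\Delta(u_{A_*})\ne0$ is independent of this pair and has probability at
least $\frac12$. Hence
$\bar\beta/2\le\mu[D_{A_*}(\sigma_{A_*})\ne\varkappa]\le\eta$, and the claim
follows.
\end{proof}

Comparing (\ref{eq-Zlow}) with Claim~\ref{claim-guess}, we get
$1-1/q\le3(e+1)\eta$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{th-lower})]
By Lemma~\ref{lem-scheme}, the scheme $\mu$ has the properties in (a). For (b),
let $\mu^\circ$ be $\mu$ conditioned on $\Delta(u_{A_*})\ne0$. By the same
lemma its secret is uniform, it has no missing information, and
$\|\mu-\mu^\circ\|\le q^{-e}$.

Let $B$ be forbidden. The mutual information of a pair is at most its relative
entropy with respect to any product distribution. Under $\mu$ the pair
$(\varkappa,\sigma_B)$ has a product distribution, and
$\mu^\circ\le\mu/(1-q^{-e})$. So under $\mu^\circ$,
$$
I(\varkappa:\sigma_B)\le-\log_2(1-q^{-e})\le2q^{-e}.
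$$

Finally, $q\ge16$ gives $3(e+1)q^{-e}\le\frac6{16}$. By
Proposition~\ref{prop-far}, both $\dist(\mu)$ and $\dist(\mu^\circ)$ are at
least
$$
\frac{1-1/q}{3(e+1)}-q^{-e}\ \ge\ \frac{9/16}{3(e+1)}\ \ge\ \frac1{6n},
$$
since $e+1\le n$.
\end{proof}

\section{Conclusion}

We asked whether a scheme with a small defect is a small perturbation of a
perfect scheme. For a fixed access structure and a uniform secret of fixed
length it is, with a bound that does not involve the size of the shares. For
$N$-bit secrets and the worst structure on $n$ participants, the critical
defect is $2^{-(n-O(\sqrt n))N}$. In particular, no fixed power of $2^{-N}$ is
small enough for all access structures, even for families of schemes whose
information rate stays bounded away from zero. So a general procedure that
turns almost-perfect schemes into perfect ones for the same secrets must
sometimes change the shares with probability bounded away from zero.

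Some questions remain. Corollary~\ref{cor} leaves a gap of $3$ in terms of $d$,
and a gap of order $\sqrt n$ in terms of $n$. Our constant $C_n$ grows very
fast, and we have not tried to reduce it. Lastly, the structures of
Theorem~\ref{th-lower} were designed for the purpose, and we do not know the
repair exponent of threshold structures.

\begin{thebibliography}{99}

\bibitem{Aggarwal}
D.~Aggarwal.
Secret sharing despite non-extractable randomness.
arXiv:2610.20173, 2026.

\bibitem{AGM}
N.~Alon, O.~Goldreich and Y.~Mansour.
Almost $k$-wise independence versus $k$-wise independence.
\emph{Information Processing Letters} 88, 2003.

\bibitem{BL}
J.~Benaloh and J.~Leichter.
Generalized secret sharing and monotone functions.
In \emph{CRYPTO 1988}.

\bibitem{BIVW}
A.~Bogdanov, Y.~Ishai, E.~Viola and C.~Williamson.
Bounded indistinguishability and the complexity of recovering secrets.
In \emph{CRYPTO 2016}.

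\bibitem{BW}
A.~Bogdanov and C.~Williamson.
Approximate bounded indistinguishability.
In \emph{ICALP 2017}, LIPIcs 80, 53:1--53:11.

\bibitem{Csirmaz}
L.~Csirmaz.
Secret sharing and duality.
\emph{Journal of Mathematical Cryptology} 15:157--173, 2021.

\bibitem{FKN}
U.~Feige, J.~Kilian and M.~Naor.
A minimal model for secure computation.
In \emph{STOC 1994}.

\bibitem{GIKM}
Y.~Gertner, Y.~Ishai, E.~Kushilevitz and T.~Malkin.
Protecting data privacy in private information retrieval schemes.
\emph{Journal of Computer and System Sciences} 60, 2000.

\bibitem{ISN}
M.~Ito, A.~Saito and T.~Nishizeki.
Secret sharing scheme realizing general access structure.
In \emph{IEEE Globecom 1987}.

\bibitem{JK}
A.~Jafari and S.~Khazaei.
Partial secret sharing schemes.
IACR ePrint 2020/448.

\bibitem{Kaced}
T.~Kaced.
Almost-perfect secret sharing.
In \emph{ISIT 2011}, 1603--1607. arXiv:1103.2544.

\bibitem{Kapre}
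S.~Kapre.
Duality can increase the complexity of perfect secret sharing.
arXiv:2612.42440, 2026.

\bibitem{KGH}
E.~Karnin, J.~Greene and M.~Hellman.
On secret sharing systems.
\emph{IEEE Transactions on Information Theory} 29, 1983.

\bibitem{Peng}
X.~Peng.
Perfect secret sharing at the almost-entropic optimum.
Hexagon 2612.02757v1, December 2026 (as cited in \cite{Kapre}).

\end{thebibliography}

\end{document}
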